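\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assume}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{On the Exact Minimax Constant of Stochastic Mirror Descent\\ for Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and He showed that $N$ steps of Stochastic Mirror Descent (SMD) on a $\rho$-relatively weakly convex problem reduce the expected Bregman stationarity to
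$\frac{\hat\rho}{\hat\rho-\rho}L\sqrt{2\hat\rho\Gamma/N}$.
Here $\hat\rho>\rho$ is the proximal parameter, $L^2$ bounds the second moment of the oracle, and $\Gamma$ bounds the initial gap. We prove that this expression, constant included, is the minimax value as $N\to\infty$ with the other parameters fixed and $\rho>0$, when the worst case ranges over feasible sets and reference functions. The lower bound holds for randomized algorithms that know the geometry and receive exact values and subdifferentials at feasible points. It uses a polytope and a separable reference function, both depending on $N$, in dimension polynomial in $N$. In particular, the constant $4$ in the rate $4L\sqrt{\rho\Gamma/N}$ for $\hat\rho=2\rho$ cannot be lowered by any algorithm. The geometry matters: for unconstrained Euclidean problems, we reduce the asymptotic constant to $\sqrt{27/2}<3.68$ for every $\hat\rho>\rho$.
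\end{abstract}

\section{Introduction}

We study the limits of first-order methods for the nonsmooth nonconvex problem
\begin{equation}\label{eq:obj}
\min_{x\in X}\; f(x),
\end{equation}
where $X$ is a closed convex set in a finite-dimensional space with norm $\|\cdot\|$. The objective is \emph{$\rho$-relatively weakly convex}: $f+\rho\omega$ is convex for a given reference function $\omega$ that is continuously differentiable and $1$-strongly convex. Write $D_\omega$ for the Bregman divergence of $\omega$. Given an unbiased subgradient estimate $G_t$ at $x_t$, Stochastic Mirror Descent (SMD) sets
\begin{equation}\label{eq:smd}
x_{t+1}=\argmin_{x\in X}\Big\{\la G_t,x\ra+\frac1\alpha D_\omega(x,x_t)\Big\}.
\end{equation}

\citet{zhang2018} measure progress by the \emph{Bregman stationarity} $\Delta_{1/\hat\rho}(x)$, a scaled and symmetrized divergence between $x$ and its Bregman proximal point. Suppose that $\EE\|G_t\|_*^2\le L^2$ and that the initial gap is at most $\Gamma$. For every $\hat\rho>\rho$, their Theorem 3.1 shows that a random iterate $x_R$ of $N$ suitably tuned steps satisfies
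\begin{equation}\label{eq:U}
\EE[\Delta_{1/\hat\rho}(x_R)]\le U_N:=\frac{\hat\rho}{\hat\rho-\rho}\,L\sqrt{\frac{2\hat\rho\,\Gamma}{N}}.
\end{equation}
The order $N^{-1/2}$ is now known to be optimal. This leaves three features of \eqref{eq:U} that a better algorithm might improve: the pole at $\hat\rho=\rho$, the growth like $\sqrt{\hat\rho}$ for large $\hat\rho$, and the numerical constant. We show that, in the generality in which \eqref{eq:U} is stated, none of them can be improved.

\subsection{Related Works}

The Euclidean case of \eqref{eq:U} is due to \citet{davis2018}. Other Bregman guarantees of order $N^{-1/2}$ were obtained by \citet{davis2018growth} for model-based methods, by \citet{fatkhullin2024} for relatively smooth objectives, and by \citet{jiang2026} for relatively weakly convex regularizers.

For smooth nonconvex problems, \citet{carmon2020} and \citet{arjevani2023} proved lower bounds of the optimal order for exact and noisy gradients, respectively. The work closest to ours is that of \citet{li2026}. They treat weakly convex Lipschitz functions on Euclidean space, with an exact oracle and $\hat\rho=2\rho$. In our notation, they show that reaching $\Delta_{1/(2\rho)}\le\epsilon$ with a fixed positive probability takes at least $2^{-29}\rho L^2\Gamma/\epsilon^2$ queries when $\epsilon$ is small. \citet{liu2026} and \citet{liuwu2026} obtain the same order for parallel algorithms, the latter for large initial gaps. These results settle the order on a smaller class than ours. They do not determine the constant or the dependence on $\hat\rho$; see Table~\ref{tab:comparison}. Exact minimax constants are known in convex optimization \citep{drori2016}. We know of no earlier exact constant, valid against all algorithms, for the stationarity rate \eqref{eq:U}.

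\begin{table}[ht]
\centering\small
\caption{Queries needed to bring a squared stationarity measure below $\epsilon$}
\label{tab:comparison}
\renewcommand\arraystretch{1.4}
\begin{tabular}{lllll}
\toprule
Source & Setting & Oracle & $\hat\rho$ & Bound\\
\midrule
\citet{zhang2018} & Bregman, convex $X$ & noisy & any & $\le\frac{2\hat\rho^3}{(\hat\rho-\rho)^2}\frac{L^2\Gamma}{\epsilon^2}$\\
\citet{li2026} & Euclidean, whole space & exact & $2\rho$ & $\ge 2^{-29}\rho\frac{L^2\Gamma}{\epsilon^2}$\\
This paper & Bregman, polytope & exact & any & $\ge(1-o(1))\frac{2\hat\rho^3}{(\hat\rho-\rho)^2}\frac{L^2\Gamma}{\epsilon^2}$\\
\bottomrule
\end{tabular}
\end{table}

Our construction borrows several devices. Small offsets that fix the order in which information is revealed go back to \citet{nemirovski1983}, and our coupling argument for randomized algorithms follows the pattern of \citet{carmon2020}. A norm of positive parts appears in \citet{li2026}. Taking a maximum of shifted blocks, so that the gap grows while the subgradients stay bounded, follows \citet{liuwu2026}. \citet{dragomir2022} designed reference functions for lower bounds in the convex case; theirs is built together with the objective, whereas ours is disclosed to the algorithm. That a steep reference function can hold a coordinate in place underlies the results of \citet{chen2024}.

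\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, fixes arbitrary $\hat\rho>\rho>0$ and $L,\Gamma>0$. For each large $N$, it provides a polytope and a reference function on which every randomized algorithm with $N$ feasible queries has worst-case expected stationarity at least $(1-O(N^{-1/16}))\,U_N$. Constant-stepsize SMD is therefore asymptotically minimax over geometries, with the exact constant.

The lower bound uses an exact oracle, and it applies to the squared Bregman gradient mapping, which is the weaker of the two measures of \citet{zhang2018}. Thus neither removing the noise nor weakening the measure changes the leading term.

Two ingredients avoid the usual losses of constant factors. One is a convex penalty that forces a long proximal step while each subgradient discloses only one new coordinate. The other is a \emph{gate}, made of a linear constraint and a thin layer in which $\omega$ is sharply curved. Gates supply the extra nonconvexity needed to hide later coordinates, and they cost almost nothing along the descent path.

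We also compare with Euclidean geometry. There the leading term of \eqref{eq:U} can be strictly improved if $\hat\rho>3\rho$, or if $\hat\rho\neq3\rho$ and there is no constraint. With constraints, it is nearly exact when both $1-\rho/\hat\rho$ and $\hat\rho\Gamma/L^2$ are small.

\subsection{Paper Organization}

Section~\ref{sec:prelim} recalls the stationarity measures and the upper bound, and introduces the penalty. Section~\ref{sec:main} states and proves the lower bound. Section~\ref{sec:euclid} treats the Euclidean setting.

\section{Bregman Stationarity and a Sequential Penalty}\label{sec:prelim}

\subsection{Stationarity Measures}

Recall that $D_\omega(y,x)=\omega(y)-\omega(x)-\la\nabla\omega(x),y-x\ra\ge\frac12\|y-x\|^2$. Let $f$ be lower semicontinuous with $f+\rho\omega$ convex, and put $\partial f=\partial(f+\rho\omega)-\rho\nabla\omega$. When $f$ and $\omega$ are defined on the whole space, subdifferentials are taken there. In either case, every $g\in\partial f(x)$ satisfies
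\begin{equation}\label{eq:subgrad}
f(y)\ge f(x)+\la g,y-x\ra-\rho D_\omega(y,x),\qquad y\in X.
\end{equation}
For $\hat\rho>\rho$ and $x\in X$, the proximal point $\hat x=\argmin_{y\in X}\{f(y)+\hat\rho D_\omega(y,x)\}$ is unique. The minimum value is the envelope $f_{1/\hat\rho}(x)$. The Bregman gradient mapping and the Bregman stationarity are
\[
\Gcal_{1/\hat\rho}(x)=\hat\rho\,(x-\hat x),\qquad
\Delta_{1/\hat\rho}(x)=\hat\rho^2\big(D_\omega(x,\hat x)+D_\omega(\hat x,x)\big).
\]
Strong convexity gives $\|\Gcal_{1/\hat\rho}(x)\|^2\le\Delta_{1/\hat\rho}(x)$.

\begin{prop}[{\citealp[Theorem 3.1]{zhang2018}}]\label{prop:upper}
Suppose that $f_{1/\hat\rho}(x_0)-\inf_Xf\le\Gamma$ and that, conditionally on the past, $\EE G_t\in\partial f(x_t)$ and $\EE\|G_t\|_*^2\le L^2$. Run \eqref{eq:smd} with $\alpha=\sqrt{2\Gamma/(\hat\rho L^2N)}$, and let $R$ be uniform on $\{0,\dots,N-1\}$. Then \eqref{eq:U} holds.
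\end{prop}

\begin{proof}
We recall the argument for completeness. Optimality of $\hat x$ gives
$f(x)\ge f(\hat x)+\hat\rho D_\omega(\hat x,x)+(\hat\rho-\rho)D_\omega(x,\hat x)$.
Adding \eqref{eq:subgrad} with $y=\hat x$ yields
\begin{equation}\label{eq:signal}
\la g,x-\hat x\ra\ge\frac{\hat\rho-\rho}{\hat\rho^2}\,\Delta_{1/\hat\rho}(x),\qquad g\in\partial f(x).
\end{equation}
The mirror step satisfies $D_\omega(\hat x_t,x_{t+1})\le D_\omega(\hat x_t,x_t)-\alpha\la G_t,x_t-\hat x_t\ra+\frac{\alpha^2}{2}\|G_t\|_*^2$. Hence
\[
\EE f_{1/\hat\rho}(x_{t+1})\le\EE f_{1/\hat\rho}(x_t)-\alpha\frac{\hat\rho-\rho}{\hat\rho}\,\EE\Delta_{1/\hat\rho}(x_t)+\frac{\hat\rho\alpha^2L^2}{2}.
\]
Summing over $t$ gives \eqref{eq:U}.
\end{proof}

\subsection{A Sequential Penalty}

Fix a real number $m>1$ and an integer $K\ge2$. Set
\[
\gamma=\sqrt{1-1/m},\qquad c_1=\dots=c_{K-1}=1,\qquad c_K=m.
\]
Since $m(1-\gamma^2)=1$, we have
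\begin{equation}\label{eq:geom}
\sum_{i=0}^{s-1}\gamma^{2i}+m\gamma^{2s}=m\qquad\text{for every integer }s\ge0.
\end{equation}
Write $t^+=\max\{t,0\}$. For $e\in\RR^K$, define
\[
H_j(e)=\Big(m\sum_{i<j}(e_i^+)^2+m^2(e_j^+)^2\Big)^{1/2},\qquad H(e)=\max_{1\le j\le K}H_j(e).
\]
The function $H$ is convex, positively homogeneous, and nondecreasing in each coordinate.

\begin{lm}[Properties of the penalty]\label{lem:H}
Let $e\in\RR^K$ and $p\in\partial H(e)$.
\begin{enumerate}
\item[(a)] If $e_{i+1}\le\gamma e_i$ for $j\le i<K$, then $H(e)=\max_{i\le j}H_i(e)$.
\item[(b)] We have $p\ge0$, $\|p\|_2\le m$, and $\sum_{i\ge j}\gamma^{i-j}p_i\le m$ for every $j$.
\item[(c)] If $I=\{j:e_j>0\}$ is nonempty, then $\sum_{j\in I}p_j^2/c_j\ge m$.
\end{enumerate}
\end{lm}

\begin{proof}
Part (a) follows from the identity
$H_{i+1}(e)^2-H_i(e)^2=m^2\big((e_{i+1}^+)^2-\gamma^2(e_i^+)^2\big)$.

By homogeneity, $\la p,e\ra=H(e)$ and $\la p,v\ra\le H(v)$ for every $v$. Now $H(v)=0$ for $v\le0$, and $H(v)\le m\|v\|_2$ for all $v$. Moreover, \eqref{eq:geom} gives $H(v)=m$ when $v_i=\gamma^{i-j}$ for $i\ge j$ and $v_i=0$ for $i<j$. These three facts prove (b).

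For (c), we have
\[
\sum_{j\in I}p_je_j\ge\la p,e\ra\ge H_K(e)=\sqrt m\,\Big(\sum_{j\in I}c_je_j^2\Big)^{1/2},
\]
and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

\section{Minimax Optimality of Stochastic Mirror Descent}\label{sec:main}

\subsection{Problem Setting and Assumptions}

Fix $\hat\rho>\rho>0$ and $L,\Gamma>0$. A \emph{geometry} is a tuple $(X,\|\cdot\|,\omega,x_0)$ as in the introduction, in any finite dimension, with $x_0\in X$. An \emph{instance} on a geometry is an objective together with an oracle, subject to the following conditions.

\begin{assume}\label{ass}
\begin{enumerate}
\item[(i)] The function $f$ is lower semicontinuous, and $f+\rho\omega$ is convex on $X$.
\item[(ii)] At $x\in X$, the oracle returns a random vector $G$ with $\EE G\in\partial f(x)$ and $\EE\|G\|_*^2\le L^2$.
\item[(iii)] The initial gap satisfies $f(x_0)-\inf_Xf\le\Gamma$.
\end{enumerate}
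\end{assume}

An algorithm knows the geometry and all parameters. It may use randomness and unlimited computation. It makes $N$ adaptive queries at points of $X$ and returns a point $x_{\rm out}\in X$, which need not have been queried. The minimax value is
\[
\Rcal_N=\sup_{\text{geometries}}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \EE[\Delta_{1/\hat\rho}(x_{\rm out})].
\]
Since $f_{1/\hat\rho}\le f$, Proposition~\ref{prop:upper} gives $\Rcal_N\le U_N$.

\subsection{Lower Bound Results}

\begin{thm}[Exact minimax constant]\label{thm:main}
There are constants $c$ and $N_0$, depending only on $\rho/\hat\rho$ and $\hat\rho\Gamma/L^2$, such that for every $N\ge N_0$ there are a geometry and a finite family $\mathcal F$ of objectives with the following properties.
\begin{enumerate}
\item[(a)] The norm comes from an inner product, $X$ is a polytope of dimension $O(N^{26})$, and $\omega$ is separable and piecewise quadratic.
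\item[(b)] For each $f\in\mathcal F$, the function $f+\rho\omega$ is convex on the whole space, $f(x_0)-\min_Xf\le\Gamma$, and $\|g\|_*\le L$ for all $x\in X$ and $g\in\partial f(x)$.
\item[(c)] Suppose that a randomized algorithm makes $N$ queries in $X$ and receives $f(x)$ and the whole set $\partial f(x)$ at each query $x$. Then, for some $f\in\mathcal F$,
\[
\EE\|\Gcal_{1/\hat\rho}(x_{\rm out})\|^2\ge(1-cN^{-1/16})\,U_N.
\]
\end{enumerate}
Consequently $(1-cN^{-1/16})U_N\le\Rcal_N\le U_N$, and
\[
\lim_{N\to\infty}\sqrt N\,\Rcal_N=\frac{\hat\rho}{\hat\rho-\rho}\,L\sqrt{2\hat\rho\,\Gamma}.
\]
\end{thm}

Since $\Rcal_N$ is nonincreasing in $N$, the limit can be inverted.

\begin{cor}\label{cor:complexity}
As $\epsilon\to0$ with the other parameters fixed, the smallest $N$ with $\Rcal_N\le\epsilon$ is
\[
(1+o(1))\,\frac{2\hat\rho^3}{(\hat\rho-\rho)^2}\cdot\frac{L^2\Gamma}{\epsilon^2}.
\]
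For $\hat\rho=2\rho$, this equals $(16+o(1))\rho L^2\Gamma/\epsilon^2$. The same formula holds for exact oracles, and with $\|\Gcal_{1/\hat\rho}\|^2$ in place of $\Delta_{1/\hat\rho}$.
\end{cor}

\begin{remark}
\citet{zhang2018} allow a convex regularizer, and they use the envelope gap in place of (iii). Their Theorem 4.1 also relaxes (ii) to a relative continuity condition. Each change enlarges the class of instances, so the lower bound still applies. In particular, the constant $4$ in their Corollary 3.2 is optimal, as is the optimized leading term in their Theorem 4.1.
\end{remark}

\subsection{The Hard Instance}\label{sec:instance}

Put $\bar\rho=\rho/\hat\rho$ and $\mu=1-\bar\rho$. We first build an instance with proximal parameter $1$ and modulus $\bar\rho$, and rescale at the end. For the rest of this section, $N$ is sufficiently large, and implied constants depend only on $\mu$ and $\hat\rho\Gamma/L^2$.

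\paragraph{Parameters.} Set
\begin{equation}\label{eq:params}
m=\frac L\mu\sqrt{\frac{N}{2\hat\rho\Gamma}},\quad
J=\lceil\sqrt m\rceil,\quad K=\Big\lceil\frac{N+1}J\Big\rceil,\quad
\delta=m^{-1/8},\quad\Lambda=m^{7/8}.
\end{equation}
Thus $N=\Theta(m^2)$ and $K=\Theta(m^{3/2})$. Take $\gamma$, $c_j$ and $H$ from Section~\ref{sec:prelim}, and let
\[
\beta=\frac{\mu}{1+\gamma}+2\delta^2,\qquad C=\frac{\Lambda}{\bar\rho}.
\]
The following quantities only control negligible errors:
\begin{equation}\label{eq:tiny}
\zeta=N^{-2},\qquad\kappa=N^{-3},\qquad\eta=\kappa\zeta/2,\qquad S=N^{17},\qquad n=N^{25}.
\end{equation}

\paragraph{Geometry.} There are $J$ \emph{segments}, each containing $K$ \emph{slots}. We order the $JK$ slots $(k,j)$ lexicographically. Each slot contains $n$ \emph{cells}. A cell in slot $(k,j)$ is a pair of variables $(z,w)$ subject to
\begin{equation}\label{eq:cell}
0\le z\le1,\qquad\kappa z\le w\le W_j,
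\end{equation}
where $W_j=\delta+\frac32\eta$ for $j<K$, and $W_K=N$. We call $w$ the \emph{gate} of the cell. Let $Q$ be the product of the sets \eqref{eq:cell} over all cells, and put
\[
X=\{x\in Q:\la\mathbf 1,x\ra\le S\},\qquad x_0=0,\qquad\|x\|^2=\sum_{\text{cells}}(c_jz^2+w^2).
\]
Define
\[
\sigma(t)=\begin{cases}0,&t\le\eta,\\(t-\eta)^2/(2\eta),&\eta\le t\le2\eta,\\t-\frac32\eta,&t\ge2\eta,\end{cases}
\qquad\qquad
\omega(x)=\frac12\|x\|^2+C\sum_{\text{cells}}\sigma(w).
\]
The function $\sigma$ is convex and continuously differentiable, with $0\le\sigma'\le1$. Hence $\omega$ is $1$-strongly convex, and its gradient is $(1+C/\eta)$-Lipschitz.

\paragraph{Objective.} The objective is determined by one \emph{marked} cell in each slot. For $(z,w)\in\RR^K\times\RR^K$, define
\begin{equation}\label{eq:demand}
u_j=\frac{\sigma(w_j)}\delta,\qquad d_1=1,\qquad d_{j+1}=\gamma d_j+(1-\gamma)u_j-\zeta\qquad(1\le j<K).
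\end{equation}
Put $e=d-z$ and
\begin{equation}\label{eq:phi}
\phi(z,w)=\mu H(e)-\frac{\bar\rho}2\sum_{j=1}^Kc_j\big((z_j-\zeta)^+\big)^2-\beta\sum_{j<K}u_j.
\end{equation}
Under \eqref{eq:cell}, we have $0\le u_j\le1$, and so $e_j\le d_j\le1$. The values of $\phi$ at feasible points, together with $0$, therefore lie in an interval of length
\[
B=\sqrt{m(K+m)}+\frac{\bar\rho}2(K+m)+\beta K.
\]
Let $A=B+2\Lambda\sqrt m$. Write $(z^k,w^k)$ for the marked variables of segment $k$, and define
\begin{equation}\label{eq:f}
f=\max_{1\le k\le J+1}\phi_k,\qquad
\phi_k(x)=\phi(z^k,w^k)-\Lambda\sigma(w^k_K)-kA\quad(k\le J),\qquad
\phi_{J+1}\equiv-(J+1)A.
\end{equation}

The design can be read as follows. Suppose that the first $j$ marked cells of a segment are at their upper bounds and the others vanish. Then $e$ is close to $(0,\dots,0,1,\gamma,\gamma^2,\dots)$. The proximal step fills this deficit, whose squared norm is $m$ by \eqref{eq:geom}. Yet a subgradient shows only its first entry, with size $\mu m$. Each newly found cell lowers $f$ by about $\bar\rho/2+\beta\approx1/2$. With subgradient bound $\mu m$ and gap $N/2$, the right side of \eqref{eq:U} is exactly $m$.

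\subsection{Lower Bound Analysis}

\begin{lm}[Admissibility]\label{lem:adm}
For every choice of marks, the following statements hold.
\begin{enumerate}
\item[(a)] The function $f+\bar\rho\omega$ is convex on the whole space. Every $g\in\partial f(x)$ is a convex combination $\sum_k\pi_kg^k$ of subgradients $g^k\in\partial\phi_k(x)$ of active branches.
\item[(b)] For $k\le J$, the vector $g^k$ is supported on the marked cells of segment $k$. Its entries are
\[
g^k_{z_j}=-\mu p_j-\bar\rho c_j(z_j-\zeta)^+,\qquad g^k_{w_j}=-b_j\sigma'(w_j),
\]
where $p\in\partial H(e)$, $b_K=\Lambda$, and $2\delta\le b_j\le1/\delta$ for $j<K$.
\item[(c)] If $x\in X$, $k\le J$ and $\sigma(w^k_K)<2\sqrt m$, then $\phi_k(x)>\phi_{k'}(x)$ for all $k'>k$. If instead $w^k_K=W_K$, then $\phi_k$ is inactive at $x$.
\item[(d)] All subgradients at points of $X$ have dual norm at most $\bar L$, and $f(0)-\min_Xf\le\bar\Gamma$, where
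\[
\bar L=\mu m\,\big(1+O(m^{-1/8})\big),\qquad\bar\Gamma=\frac N2\big(1+O(m^{-1/8})\big).
\]
\end{enumerate}
\end{lm}

\begin{proof}
Each $e_j$ is convex in $(z,w)$, and $H$ is convex and nondecreasing. Hence $H(e)$ is convex in $(z,w)$. The function $t^2-((t-\zeta)^+)^2$ is also convex. Finally, $\bar\rho C=\Lambda\ge\beta/\delta$, so every $\sigma(w)$ has a nonnegative coefficient in the remaining terms of $\phi_k+\bar\rho\omega$. Thus $\phi_k+\bar\rho\omega$ is convex, and (a) follows from the subdifferential rule for a finite maximum.

The chain rule for a nondecreasing convex outer function gives the formulas in (b), with
\[
\delta b_j=\beta-\mu(1-\gamma)\sum_{i>j}\gamma^{i-j-1}p_i\qquad(j<K).
\]
By Lemma~\ref{lem:H}(b), the subtracted term lies between $0$ and $\mu(1-\gamma)m=\mu/(1+\gamma)$. Hence $2\delta^2\le\delta b_j\le\beta\le1$.

Next, $\beta=\mu/2+O(m^{-1/4})$ and $\bar\rho+\mu=1$. With \eqref{eq:params}, this gives $A=\frac K2(1+O(m^{-1/8}))$. On $X$, we have $-(J+1)A\le f\le0$, so we may take $\bar\Gamma=(J+1)A$. By (b) and $\|p\|_2\le m$, we may take
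\[
\bar L=\mu m+\sqrt{K+m}+\sqrt K/\delta+\Lambda.
\]
This proves (d).

For (c), note that $\phi_k-\phi_{k'}\ge A-B-\Lambda\sigma(w^k_K)$ on $X$ whenever $k'>k$. If $w^k_K=N$, then $\phi_k\le-\Lambda(N-1)<-\bar\Gamma=\phi_{J+1}$.
\end{proof}

At a point $x\in X$, call a slot \emph{open} if its marked gate satisfies $w\ge2\eta$, and \emph{closed} otherwise. Call it \emph{dark} if $w<\eta$. By \eqref{eq:cell}, the marked cell of a closed slot has $z<\zeta$, and that of a dark slot has $z<\zeta/2$.

\begin{lm}[The proximal step stays long]\label{lem:long}
If the last slot $(J,K)$ is closed at $x\in X$, then $\hat x=\argmin_{y\in X}\{f(y)+D_\omega(y,x)\}$ satisfies
\[
\|\hat x-x\|^2\ge m\,\big(1-O(m^{-1/8})\big).
\]
\end{lm}

\begin{proof}
We may assume that $\|\hat x-x\|\le\sqrt m$. Hatted variables are coordinates of $\hat x$. The words open and closed always refer to $x$.

\emph{Step 1: optimality conditions.} The proximal problem is convex and its constraints are polyhedral. Hence there are $g=\sum_k\pi_kg^k\in\partial f(\hat x)$ and $\nu\ge0$ such that $\nu(S-\la\mathbf1,\hat x\ra)=0$ and
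\begin{equation}\label{eq:kkt}
\la h,y-\hat x\ra\ge0\quad\text{for all }y\in Q,\qquad\text{where }h=g+\nabla\omega(\hat x)-\nabla\omega(x)+\nu\mathbf1.
\end{equation}
We have $\|\hat x\|^2\le N\la\mathbf1,\hat x\ra\le NS$. Taking $y=0$ therefore gives
\[
\nu S\le\big(\bar L+(1+C/\eta)\sqrt m\big)\|\hat x\|\le N^6\sqrt{NS},
\]
so $\nu\le\zeta$.

Consider an open slot $(k,j)$ whose marked gate has $\hat w<W_j$. Increasing this gate is feasible in $Q$, so the corresponding entry of $h$ is nonnegative. Since $\sigma'(w)=1$, this reads
\[
0\le-\pi_kb_j\sigma'(\hat w)-C\big(1-\sigma'(\hat w)\big)+\hat w-w+\nu.
\]
As $C\ge b_j$, we conclude that
\begin{equation}\label{eq:gate}
\pi_kb_j\le\hat w-w+\zeta.
\end{equation}

\emph{Step 2: one segment carries almost all the weight.} Let $k_*$ be the first segment whose last slot is closed. Then $\sigma(\hat w^{k_*}_K)\le\eta/2+\sqrt m<2\sqrt m$. By Lemma~\ref{lem:adm}(c), $\pi_k=0$ for $k>k_*$.

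If $k<k_*$ and $\pi_k>0$, then slot $(k,K)$ is open, and the same lemma gives $\hat w^k_K<W_K$. Thus \eqref{eq:gate} applies with $b_K=\Lambda$. Summing over these $k$ and writing $\pi=\pi_{k_*}$, we obtain
\begin{equation}\label{eq:pi}
1-\pi\le\frac{\sqrt{Jm}+J\zeta}{\Lambda}=O(m^{-1/8}).
\end{equation}

From now on, all variables belong to the marked cells of segment $k_*$. Let $\hat u,\hat d,\hat e$ be the quantities in \eqref{eq:demand} and \eqref{eq:phi} evaluated at $\hat x$, and put $v_j=\hat z_j-z_j$. We claim that
\begin{equation}\label{eq:full}
\hat u_j=1\qquad\text{for every open slot }j<K.
\end{equation}
Otherwise $\hat w_j<W_j$, and \eqref{eq:gate} gives $2\pi\delta\le W_j-2\eta+\zeta\le\delta+\zeta$. This contradicts \eqref{eq:pi}.

\emph{Step 3: the case $\hat e\le0$.} Let $\bar d_j=\gamma^{s(j)}$, where $s(j)$ counts the closed slots before $j$ in the segment. Then $\hat d_j\ge\bar d_j-(j-1)\zeta$, by induction using \eqref{eq:demand}. Indeed, after a closed slot we use $\hat u_j\ge0$. After an open slot we use \eqref{eq:full} and $\gamma\bar d_j+1-\gamma\ge\bar d_j$.

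Since $\hat z\ge\hat d$, every closed slot satisfies
\begin{equation}\label{eq:holes}
v_j\ge\bar d_j-(j-1)\zeta-z_j\ge\bar d_j-K\zeta.
\end{equation}
Slot $K$ is closed, so \eqref{eq:geom} gives $\sum_{j\text{ closed}}c_j\bar d_j^{\,2}=m$. By the triangle inequality,
\[
\|\hat x-x\|\ge\sqrt m-K\zeta\sqrt{K+m}\ge\sqrt m-1.
\]

\emph{Step 4: the case in which $I=\{j:\hat e_j>0\}$ is nonempty.} Fix $j\in I$. Then $\hat z_j<\hat d_j\le1$. In this cell, the direction $(1,\kappa)$ is feasible if $\hat w_j<W_j$, and the direction $(1,0)$ is feasible otherwise. Since $g_{w_j}\le0$, we have $h_{w_j}\le\sqrt m+C+\nu\le N$. In both cases, \eqref{eq:kkt} yields $h_{z_j}\ge-\kappa N=-\zeta$, that is,
\[
c_jv_j\ge\pi\mu p_j+\pi\bar\rho c_j(\hat z_j-\zeta)^+-\nu-\zeta.
\]
Feasibility of $x$ gives $z_j\ge0$, and so $(\hat z_j-\zeta)^+\ge v_j-\zeta$. It follows that
\[
\pi\mu\,p_j/c_j\le(1-\pi\bar\rho)\,v_j+3\zeta\qquad(j\in I).
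\]
Lemma~\ref{lem:H}(c) and the triangle inequality now give
\begin{equation}\label{eq:case2}
\pi\mu\sqrt m\le(1-\pi\bar\rho)\|\hat x-x\|+3\zeta\sqrt{K+m}.
\end{equation}
Finally, $1-\pi\bar\rho\ge\mu$ and $\pi\mu/(1-\pi\bar\rho)\ge1-(1-\pi)/\mu$. The claim follows from \eqref{eq:pi}.
\end{proof}

\begin{lm}[One slot per query]\label{lem:info}
Choose the marks independently and uniformly. For every algorithm as in Theorem~\ref{thm:main}(c), the last slot is dark at $x_{\rm out}$ with probability at least $1-1/N$.
\end{lm}

\begin{proof}
Let $(k,j)$ be the $t$-th slot. Define $f^{[t]}=\max\{\phi_1,\dots,\phi_{k-1},\phi_k^{[j]}\}$, where, in the marked variables of segment $k$,
\[
\phi_k^{[j]}=\mu\max_{i\le j}H_i(e)-\frac{\bar\rho}2\sum_{i<j}\big((z_i-\zeta)^+\big)^2-\beta\sum_{i<j}u_i-kA.
\]
This function depends only on the first $t$ marks.

Suppose that all slots numbered $t$ or higher are dark at $x\in X$. We claim that $f=f^{[t]}$ on a neighborhood of $x$ in the whole space. Slot $(k,K)$ is dark, so the branches after $k$ are inactive near $x$, by Lemma~\ref{lem:adm}(c) and continuity. In segment $k$, the terms $\sigma(w_i)$ and $(z_i-\zeta)^+$ with $i\ge j$ vanish near $x$. For $j\le i<K$, we have
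\[
e_{i+1}-\gamma e_i=\gamma z_i-z_{i+1}-\zeta<0
\]
at $x$, and hence near $x$. Lemma~\ref{lem:H}(a) proves the claim.

Now fix the random seed of the algorithm. Consider an auxiliary run in which the $t$-th query is answered using $f^{[t]}$. Denote its queries by $\tilde x_1,\dots,\tilde x_N$ and its output by $\tilde x_{N+1}$. The point $\tilde x_t$ depends only on the first $t-1$ marks.

At any point of $X$, at most $S/\eta$ cells have $w\ge\eta$. The probability that some slot numbered $t$ or higher is not dark at $\tilde x_t$ is therefore at most $S/(\eta n)=2N^{-3}$. With probability at least $1-1/N$, this happens for no $t\le N+1$. On that event, the claim shows by induction that the real and auxiliary runs coincide. Since $JK\ge N+1$, the last slot is then dark at the output.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:long} and~\ref{lem:info} and average over the marks. For every algorithm, some choice of marks gives
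\[
\EE\|\hat x_{\rm out}-x_{\rm out}\|^2\ge m\,\big(1-O(m^{-1/8})\big).
\]
By Lemma~\ref{lem:adm}(d) and the choice of $m$,
\begin{equation}\label{eq:scale}
a:=\min\Big\{\frac{L}{\hat\rho\bar L},\ \sqrt{\frac{\Gamma}{\hat\rho\bar\Gamma}}\Big\}
\ge\sqrt{\frac{2\Gamma}{\hat\rho N}}\,\big(1-O(m^{-1/8})\big).
\end{equation}
Replace $X$, $\omega(x)$ and $f(x)$ by $aX$, $a^2\omega(x/a)$ and $\hat\rho a^2f(x/a)$. The reference function remains $1$-strongly convex. The modulus becomes $\rho$, the subgradient bound becomes $\hat\rho a\bar L\le L$, and the gap is at most $\hat\rho a^2\bar\Gamma\le\Gamma$. The dimension is $2nJK=O(N^{26})$. This proves (a) and (b).

Queries to the two problems correspond one to one, and the proximal point of $ax$ with parameter $\hat\rho$ is $a\hat x$. Hence
\[
\EE\|\Gcal_{1/\hat\rho}(x_{\rm out})\|^2\ge\frac{2\hat\rho\Gamma}{N}\,m\,\big(1-O(m^{-1/8})\big)=U_N\big(1-O(N^{-1/16})\big),
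\]
which is (c). The oracle that returns the element of least norm in $\partial f(x)$ satisfies Assumption~\ref{ass}, and its answers are determined by those allowed in (c). The bound on $\Rcal_N$ follows.
\end{proof}

\section{Comparison with the Euclidean Setting}\label{sec:euclid}

Call a geometry \emph{Euclidean} if the norm comes from an inner product and $\omega=\frac12\|\cdot\|^2$. Then $\Delta_{1/\hat\rho}=\|\Gcal_{1/\hat\rho}\|^2$. As a function of $\hat\rho$, the bound $U_N$ has its unique minimum at $\hat\rho=3\rho$, where it equals $\sqrt{27/2}\,L\sqrt{\rho\Gamma/N}$. In Euclidean geometry, this value can often be transferred to other proximal parameters. The transfer uses an affine combination of two points, much as in \citet{davis2018convex}.

\begin{prop}\label{prop:better}
Fix $\hat\rho>\rho>0$ and $L,\Gamma>0$. Consider a Euclidean geometry, and suppose that $\hat\rho\ge3\rho$ or that $X$ is the whole space. Under Assumption~\ref{ass}, there is an algorithm with $N$ queries such that
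\[
\EE[\Delta_{1/\hat\rho}(x_{\rm out})]\le\big(\sqrt{27/2}+O(N^{-1/8})\big)L\sqrt{\rho\Gamma/N},
\]
where the implied constant depends only on $\rho,\hat\rho,L,\Gamma$.
\end{prop}

\begin{proof}
Let $N_2=\lceil N^{3/4}\rceil$. Run SMD for $N-N_2$ steps, tuned for the parameter $3\rho$, and call its output $x'$. Let $y$ minimize $\psi=f+\frac{3\rho}2\|\cdot-x'\|^2$ over $X$, and put $g=3\rho(x'-y)$. Proposition~\ref{prop:upper} gives
\[
\EE\|g\|^2\le\sqrt{27/2}\,L\sqrt{\rho\Gamma/(N-N_2)}.
\]
The point $x^\circ=y+g/\hat\rho$ lies in $X$ under either hypothesis. Since $\hat\rho(x^\circ-y)=3\rho(x'-y)$, the optimality condition for $y$ shows that it is also the proximal point of $x^\circ$ with parameter $\hat\rho$. Thus $\Gcal_{1/\hat\rho}(x^\circ)=g$.

It remains to estimate $y$. By \eqref{eq:signal}, $y$ lies in the ball of radius $L/(2\rho)$ around $x'$. On the intersection of this ball with $X$, the function $\psi$ is $2\rho$-strongly convex, and its stochastic subgradients have second moment at most $(5L/2)^2$. For an $\ell$-strongly convex function with second moment bound $M^2$, the projected stochastic subgradient method with weighted averaging has expected error at most $2M^2/(\ell(T+1))$ after $T$ steps \citep{lacoste2012}. The remaining $N_2$ queries therefore produce $\tilde y\in X$ with $\EE\|\tilde y-y\|^2=O(N^{-3/4})$.

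Return $x_{\rm out}=\tilde y+(3\rho/\hat\rho)(x'-\tilde y)\in X$. The proximal map is $\hat\rho/(\hat\rho-\rho)$-Lipschitz, so
\[
\big(\EE\|\Gcal_{1/\hat\rho}(x_{\rm out})\|^2\big)^{1/2}\le\big(\EE\|g\|^2\big)^{1/2}+O(N^{-3/8}).
\]
Squaring gives the result.
\end{proof}

Thus Theorem~\ref{thm:main} needs a non-Euclidean reference function when $\hat\rho>3\rho$. Near the pole, and for small initial gaps, constraints alone almost suffice. Let $\Rcal_N^{\rm euc}$ be the minimax value over Euclidean geometries, with constraints allowed.

\begin{prop}\label{prop:pole}
There is an absolute constant $c_0$ such that, for all $\hat\rho>\rho>0$ and $L,\Gamma>0$,
\[
\liminf_{N\to\infty}\frac{\Rcal_N^{\rm euc}}{U_N}\ge1-c_0\Big(\sqrt{1-\rho/\hat\rho}+\frac{\sqrt{\hat\rho\Gamma}}L\Big).
\]
\end{prop}

\begin{proof}
Put $\tau=\sqrt{\hat\rho\Gamma}/L$. We may assume that $\mu$ and $\tau$ are small. In this proof, implied constants are absolute, and $N$ is large in terms of $\mu$ and $\tau$.

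Keep $m,\gamma,\zeta,S,n$ from Section~\ref{sec:instance}, but take $\delta=\sqrt\mu$ and a single segment with $K=N+1$ slots. Remove the gates, so that each cell is one variable $z\in[0,1+\delta]$. Keep the constraint $\la\mathbf1,x\ra\le S$, and let $\omega=\frac12\|x\|^2=\frac12\sum_{\text{cells}}c_jz^2$. Define $d$ by \eqref{eq:demand}, now with $u_j=(z_j-1)^+/\delta$, and set
\[
f=\mu H(d-z)-\frac{\bar\rho}2\sum_jc_j\big((z_j-\zeta)^+\big)^2.
\]
As in Lemma~\ref{lem:adm}, $f+\bar\rho\omega$ is convex. On the marked cells, subgradients have entries
\[
-\mu p_j+q_j-\bar\rho c_j(z_j-\zeta)^+,\qquad 0\le q_j\le\mu/\delta=\delta,
\]
where $q_j=0$ if $z_j<1$. Since $\sqrt N=\sqrt2\,\tau\mu m$, we may take
\[
\bar L=\mu m+3\sqrt{K+m}=\mu m(1+O(\tau)),\qquad
\bar\Gamma=\sqrt{m(K+m)}+\tfrac12(1+\delta)^2(K+m)=\tfrac N2(1+O(\delta)).
\]
The proof of Lemma~\ref{lem:info} applies to this single branch, with dark now meaning $z<\zeta/2$.

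Suppose that slot $K$ is dark at $x$ and that $\|\hat x-x\|\le\sqrt m$. Step 1 of Lemma~\ref{lem:long} again gives $\nu\le\zeta$. Whenever $\hat z_j<1+\delta$, optimality gives
\begin{equation}\label{eq:euckkt}
c_j(\hat z_j-z_j)\ge\mu p_j-q_j+\bar\rho c_j(\hat z_j-\zeta)^+-\zeta.
\end{equation}
If $\hat e_j>0$, then $\hat z_j<1$ and $q_j=0$. So if $\hat e$ has a positive entry, \eqref{eq:case2} follows as before with $\pi=1$, and $\|\hat x-x\|\ge\sqrt m-1$.

Now suppose that $\hat e\le0$. If $j<K$ and $\hat z_j<1+\delta$, then \eqref{eq:euckkt} gives $z_j\le\mu\hat z_j+\delta+2\zeta\le4\delta$. Hence \eqref{eq:full} holds if we call slot $j$ open when $z_j>4\delta$. The first inequality in \eqref{eq:holes} then gives $\hat z_j-z_j\ge\bar d_j-5\delta$ on closed slots. Also $\sum_{j\text{ closed}}c_j\bar d_j\le2m$, because $1/(1-\gamma)\le2m$. Therefore
\[
\|\hat x-x\|^2\ge\sum_{j\text{ closed}}c_j\big(\bar d_j^{\,2}-10\delta\bar d_j\big)\ge m(1-20\delta).
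\]
Rescaling by the factor $a$ defined in \eqref{eq:scale} completes the proof.
\end{proof}

\section{Conclusion}

Over all geometries allowed by \citet{zhang2018}, their stationarity bound for SMD is asymptotically exact for every fixed $\hat\rho>\rho>0$. No algorithm improves its leading constant, even with exact first-order information. An improvement of the leading term must use further structure, as Proposition~\ref{prop:better} does. Our hard geometry depends on $N$ and has high dimension. The exact constant remains open for Euclidean problems at $\hat\rho=2\rho$, and for other prescribed families of reference functions.

\end{document}
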